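# Tracking Limits of Static Rate Feed-Forward in Cascaded Attitude Control on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a reference attitude may move before a cascaded dynamic-inversion controller on SO(3) fails to follow it. The outer compensator is fixed and satisfies the matrix inequality of Khan et al. The rate loop has the same stable, strictly proper, rational response $T(s/\lambda)$ on each axis, with $T(0)=1$, and the initial error is zero. With the usual feed-forward term $R_e^\top\omega_d$, the trackable reference rate grows only like $\lambda^{1/2}$ as the bandwidth $\lambda$ tends to infinity. For a proportional outer loop the exact threshold is found, above which a reference of vanishing amplitude drives the error to $180^\circ$. The best exponent over all smooth, $\lambda$-independent feed-forward laws $F(R_e)\omega_d$ with $F(I)=I$ is then determined for every such $T$. It is $1$ for a first-order lag, $2/3$ when $2T-1$ is an all-pass function of higher order, and $1/2$ otherwise. The last case includes every rate loop of relative degree two or more. Explicit laws attain each exponent.

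## I. Introduction

Attitude controllers for aerial vehicles are commonly built from two loops. An outer loop turns the attitude error into a commanded angular velocity, and a faster inner loop follows that command. When the reference moves, its angular velocity is added to the command as a feed-forward term. Linear analysis then predicts an error of order $W/\lambda$, where $W$ bounds the reference rate and $\lambda$ is the inner-loop bandwidth.

In [1], Khan, Aslam, Haydar and Riaz develop such a cascade on SO(3) using nonlinear dynamic inversion (NDI), with linear compensators of any order in both loops. Their stability theorem for the cascade concerns regulation. For tracking, they note that an additional torque involving $\dot\omega_d$ is needed. Their simulations nevertheless show a substantial benefit from the term $R_e^\top\omega_d$, which raises the question of how much such a term can achieve by itself.

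Maps that carry the reference velocity to the current attitude were formalized as transport maps in [2]. The exact tracking results of [2], [3] use the reference acceleration. So does the recent analysis of cascaded flight control in [4], which also explains why that signal is hard to obtain. In [5], uncompensated reference terms are instead treated as a disturbance and bounded in the $H_\infty$ sense. These works give sufficient conditions. To our knowledge, no lower bound valid for all transport maps has been given.

The obstruction studied here is coning, the net rotation produced by out-of-phase oscillations about two axes. It is classical in inertial navigation [6], [7], where its interaction with the gyro frequency response is also known [8]. Its description by Lie-bracket averaging is found in [9], [10], and Lemma 1 below adapts standard higher-order averaging [11].

The main contribution is a classification of rate loops, identical on the three axes, by the best rate exponent that smooth static feed-forward can achieve. The exact constant for the law of [1] with a proportional outer loop is also obtained. Section II gives the model, Section III proves the results, Section IV treats proportional loops at finite bandwidth, and Section V concludes.

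## II. Preliminaries

For $x\in\mathbb R^3$, let $x^\times y=x\times y$. The body and reference attitudes satisfy $\dot R=R\omega^\times$ and $\dot R_d=R_d\omega_d^\times$. The error $R_e=R_d^\top R$ has rotation angle $\theta\in[0,\pi]$ and obeys

$$\dot R_e=R_e\omega^\times-\omega_d^\times R_e. \tag{1}$$

Let $\Psi=1-\cos\theta$ and $e_R=\frac12(R_e-R_e^\top)^\vee$, where $\vee$ inverts the cross map. Then $\dot\Psi=e_R^\top(\omega-\omega_d)$. After inversion of the rigid-body dynamics, the cascade is

$$\begin{aligned}\dot x_R&=A_Rx_R+B_Re_R, & u&=C_Rx_R+D_Re_R,\\ \omega_{ref}&=F(R_e)\omega_d+u, & \omega&=T(s/\lambda)\,\omega_{ref}.\end{aligned} \tag{2}$$

The controller of [1] has $F=R_e^\top$. The following assumptions hold throughout.

**A1.** $T$ is scalar, real rational, stable and strictly proper, with $T(0)=1$.

**A2.** The outer compensator is independent of $\lambda$ and satisfies the matrix inequality of [1, Theorem 1]. That is, for some $P\succ0$, some $c_0>0$ and all $(e_R,x_R)$,

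$$e_R^\top u+2x_R^\top P(A_Rx_R+B_Re_R)\le-c_0(|e_R|^2+|x_R|^2).$$

**A3.** $F:\mathsf{SO}(3)\to\mathbb R^{3\times3}$ is smooth and independent of $\lambda$, with $F(I)=I$.

Initially $R=R_d=I$ and all linear states vanish. The *worst-case error* $E_F(\lambda,W)$ is the supremum of $\theta(t)$ over $t\ge0$ and over piecewise continuous $\omega_d$ with $|\omega_d|\le W$.

By A2, $A_R$ is Hurwitz. Hence

$$|u|\le\kappa\sup|e_R|\le\kappa,\qquad \kappa=\|D_R\|+\int_0^\infty\|C_Re^{A_Rt}B_R\|\,dt.$$

Let $h$ be the exponentially decaying impulse response of $(1-T(s))/s$. The accumulated lag of the rate loop is

$$\mu(t)=\int_0^t(\omega_{ref}-\omega)\,dt'=\int_0^th(\lambda(t-t'))\,\omega_{ref}(t')\,dt'. \tag{3}$$

Below, $C$ and $c$ denote positive constants independent of $\lambda$, $W$, time and the reference. For $W\ge1$,

$$|\omega|,\ |\dot\mu|,\ \|\dot R_e\|\le CW,\qquad|\mu|\le CW/\lambda. \tag{4}$$

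Two charts on $\{\theta<\pi\}$ are needed. The rotation vector $\xi$ and the Rodrigues vector $\rho$ point along the error axis and have lengths $\theta$ and $2\tan(\theta/2)$. Their kinematics [7], [12] are

$$\dot\xi=Y(\xi)\omega-Y(-\xi)\omega_d,\qquad Y(\xi)=I+\tfrac12\xi^\times+\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2}(\xi^\times)^2,$$

$$\dot\rho=X(\rho)\omega-X(-\rho)\omega_d,\qquad X(\rho)=I+\tfrac12\rho^\times+\tfrac14\rho\rho^\top.$$

Write $F=I-\frac12\rho^\times+G(\rho)$. Since $X(-\rho)=(I+\frac14\rho\rho^\top)(I-\frac12\rho^\times)$,

$$\dot\rho=(I+\tfrac14\rho\rho^\top)(u-\dot\mu+G\omega_d)+\tfrac12\rho\times\omega. \tag{5}$$

Call $T$ *circular* if $|T(i\nu)|^2=\operatorname{Re}T(i\nu)$ for all real $\nu$, or equivalently if $2T-1$ is all-pass. In that case $Z=(1-T)/T$ is lossless positive real, with $Z(0)=0$ and $Z(\infty)=\infty$. By Foster's reactance theorem [13], such a function has the form

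$$Z(s)=a_0s+\sum_{j=1}^N\frac{a_js}{s^2+b_j^2},\qquad a_j>0,\quad0<b_1<\dots<b_N.$$

The case $N=0$ is the first-order lag. With primes denoting derivatives in $\tau=\lambda t$, a circular rate loop has the minimal realization

$$a_0\omega'=\omega_{ref}-\omega-\sum_j a_j\gamma_j',\qquad\gamma_j''+b_j^2\gamma_j=\omega.$$

Here $\lambda\mu=a_0\omega+\sum_j a_j\gamma_j$. Therefore $m=\lambda^{-2}\sum_j a_j\gamma_j\times\gamma_j'$ satisfies

$$\dot m=\mu\times\omega,\qquad|m|\le CW^2/\lambda^2. \tag{6}$$

Finally, define

$$\alpha(T)=\begin{cases}1,&T\text{ is a first-order lag},\\2/3,&T\text{ is circular with }N\ge1,\\1/2,&T\text{ is not circular.}\end{cases}$$

## III. Tracking Limits of Geometric NDI Control

This section first analyzes the feed-forward term of [1]. It then shows that no law satisfying A3 exceeds the exponent $\alpha(T)$, and constructs laws that attain it.

### A. The Geometric Feed-Forward Term

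Define

$$\chi=\max_{\nu>0}\frac{|1-T(i\nu)|^2}{2\nu}.$$

The ratio tends to zero at both ends of its range, so the maximum is attained at some $\nu_*>0$.

**Theorem 1 (Square-Root Law).** *Let $F=R_e^\top$ and $W=w\sqrt\lambda$, with $w>0$ fixed.*

1. *If $\chi w^2>\kappa$, then $E_F(\lambda,W)=\pi$ for all large $\lambda$. This error is produced by a reference that stays within an angle $O(\lambda^{-1/2})$ of the identity.*
2. *If $u=-ke_R$, so that $\kappa=k$, and $\chi w^2<k$, then $E_F(\lambda,W)\to\arcsin(\chi w^2/k)$ as $\lambda\to\infty$.*

*Proof.* We first derive a limit system, allowing constants to depend on $w$. By (1)–(3), $\dot R_e=R_e(u-\dot\mu)^\times$. The body velocity of $\exp(\mu^\times)$ is $\dot\mu-\frac12\mu\times\dot\mu+O(|\mu|^2|\dot\mu|)$. By (4), the rotation $\tilde R=R_e\exp(\mu^\times)$ is therefore within $O(\lambda^{-1/2})$ of $R_e$ and has body velocity

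$$u+\tfrac12\mu\times\dot\mu+O(\lambda^{-1/2}).$$

Let $\eta$ be the convolution in (3) with $\omega_d$ in place of $\omega_{ref}$. Since $\|R_e(t)-R_e(t')\|\le CW|t-t'|$, we have $\mu=R_e^\top\eta+O(\lambda^{-1})$ and $\dot\mu=R_e^\top\dot\eta+O(1)$. Thus

$$\dot{\tilde R}=\tilde Ru^\times+d_\lambda^\times\tilde R+O(\lambda^{-1/2}),\qquad d_\lambda=\tfrac12\eta\times\dot\eta.$$

The signals $d_\lambda$ are uniformly bounded, and $\tilde R$ and $x_R$ are uniformly bounded and Lipschitz. Take any sequence $\lambda\to\infty$, with any references and time shifts. Along a subsequence, $(R_e,x_R)$ converges locally uniformly and $d_\lambda$ converges weak-$*$ to some $d$. The limit satisfies the compensator equations and

$$\dot R_e=R_eu^\times+d^\times R_e. \tag{7}$$

Next we show that $|d|\le\chi w^2$. Let $\eta_{\mathcal J}$ be the response to $\omega_d$ truncated to an interval $\mathcal J$. Truncation changes $\eta$ and $\dot\eta$ by transients of sizes $CW/\lambda$ and $CW$, which decay at rate $c\lambda$. The same bounds hold for $\eta_{\mathcal J}$ and $\dot\eta_{\mathcal J}$ after $\mathcal J$ ends. Hence

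$$\int_{\mathcal J}d_\lambda\,dt=\tfrac12\int_{\mathbb R}\eta_{\mathcal J}\times\dot\eta_{\mathcal J}\,dt+O(W^2/\lambda^2).$$

By Plancherel's theorem, the first term on the right has norm at most

$$\sup_{\nu>0}\frac{|1-T(i\nu/\lambda)|^2}{2\nu}\int_{\mathcal J}|\omega_d|^2dt\le\chi w^2|\mathcal J|.$$

This bound on $d$ is attained. For a unit vector $n$, let $Q=\exp(\Omega tn^\times)$, and let $M$ be a rotation through $\beta$ about an axis orthogonal to $n$. Consider

$$R_d=M^\top QMQ^\top,\qquad\omega_d=\Omega(QM^\top n-n). \tag{8}$$

This reference stays within $2\beta$ of $I$ and returns to $I$ after each period. Take $\Omega=\lambda\nu_*$ and $2\Omega\sin(\beta/2)=W$, so that $|\omega_d|=W$ and $\beta=O(\lambda^{-1/2})$. The component of $\omega_d$ along $n$ is $O(1)$. The remainder has length $W\cos(\beta/2)$ and rotates about $n$ at rate $\Omega$. Apart from a transient, it follows that $d_\lambda=\chi w^2n+O(\lambda^{-1/2})$. Concatenating whole periods realizes $d=\chi w^2n(t)$ for any piecewise constant unit vector $n(t)$. By uniqueness for (7), the corresponding errors converge without passing to a subsequence.

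For the first statement, lift (7) to the unit quaternions, with angle $\vartheta\in[0,2\pi]$ and axis $\ell$. For $0<\vartheta<2\pi$ we have $\dot\vartheta=\ell^\top(u+d)$. Any constant $n$ initially raises $\vartheta$ to some small $\vartheta_0>0$. While $\vartheta_0/2\le\vartheta\le3\pi/2$, the axis $\ell$ is uniformly Lipschitz in time. Resetting $n=\ell$ at sufficiently frequent instants therefore keeps $\dot\vartheta\ge(\chi w^2-\kappa)/2$, and $\vartheta$ exceeds $\pi$ in finite time. By uniform convergence, the actual error passes through $\pi$ for all large $\lambda$.

For the second statement, put $\theta_*=\arcsin(\chi w^2/k)$. A constant $n$ reduces (7) to $\dot\theta=\chi w^2-k\sin\theta$, so $\liminf E_F\ge\theta_*$. Conversely, let $\theta_*<\theta_0<\theta_1<\pi/2$, and suppose the error reaches $\theta_1$ along a sequence $\lambda\to\infty$. Shift time to the last visit to $\theta_0$ before the first visit to $\theta_1$. The passage time is bounded below because $\tilde R$ is uniformly Lipschitz. A limit solution thus starts at $\theta_0$ and stays in $[\theta_0,\theta_1]$ for a positive time. This contradicts $\dot\theta\le\chi w^2-k\sin\theta_0<0$. ∎

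**Remark 1.** System (7) is the loop with an ideal rate response and no feed-forward, following a reference of angular velocity $-d$. In this limit, feed-forward replaces the rate bound $W$ by $\chi W^2/\lambda$. The effect is absent for a reference about one fixed axis, since then $\eta\times\dot\eta=0$.

### B. A Lower Bound for All Feed-Forward Laws

Let $v(\tau)$ be a finite sum of vector sinusoids with positive frequencies, and set $\omega_d(t)=\lambda\delta\,v(\lambda t)$. Let $(A,B,H)$ realize $TI_3$ with $A$ Hurwitz, and write $\omega=\lambda\delta Hy$. Then

$$\rho'=\delta g_1,\qquad g_1=X(\rho)Hy-X(-\rho)v,\qquad y'=Ay+BFv+\frac{Bu}{\lambda\delta}. \tag{9}$$

For $u=0$ and initial data smooth in $\delta$, consider the Taylor expansions $\rho=\zeta+\delta\rho_1+\cdots$ and $y=y_0+\delta y_1+\cdots$. Let $\langle\cdot\rangle$ denote the long-time average in $\tau$.

**Lemma 1.** *There are smooth vector fields $f_1,f_2,\dots$, depending on $v$, such that the following hold whenever $f_1\equiv\dots\equiv f_{r-1}\equiv0$.*

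1. *In every such expansion, $\rho_j$ and $y_j$ are bounded for $j<r$, and $f_r(\zeta)=\langle\rho_r'\rangle$.*
2. *If $r\ge2$ and $f_r(0)\ne0$, then $\liminf_{\lambda\to\infty}E_F(\lambda,w\lambda^{1-1/r})>0$ for every $w>0$.*

*Proof.* Consider functions that are polynomials in $y$ and trigonometric polynomials in $\tau$, with coefficients smooth in $\rho$. Let $y_*(\rho,\tau)$ be the steady-state solution of $y'=Ay+BFv$ for frozen $\rho$, and put $\tilde y=y-y_*$. Differentiation along this frozen system is the operator $\mathcal L=\partial_\tau+(A\tilde y)^\top\partial_{\tilde y}$.

On $e^{i\nu\tau}$ times the homogeneous polynomials of degree $j$ in $\tilde y$, each eigenvalue of $\mathcal L$ is $i\nu$ plus a sum of $j$ eigenvalues of $A$. Thus $\mathcal L$ is invertible there unless $\nu=j=0$. Within this class we can therefore solve successively

$$\mathcal L\Phi_j=f_j(\rho)-g_j,\qquad g_{j+1}=(\partial_\rho\Phi_j)g_1,$$

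where $\partial_\rho$ is taken at fixed $y$. Along (9), for bounded $\rho$ and $y$,

$$\Big(\rho+\sum_{j\le r}\delta^j\Phi_j\Big)'=\delta^rf_r(\rho)+\delta^{r+1}g_{r+1}+O(|u|/\lambda). \tag{10}$$

For the first statement, set $u=0$ and compare powers of $\delta$. The coefficient of $\delta^j$ in the bracket is $\rho_j$ plus terms involving only lower-order coefficients. Also, $y_j$ solves a stable linear equation driven by $v$ and $\rho_1,\dots,\rho_j$. Induction gives the boundedness claims and shows that $\rho_r-f_r(\zeta)\tau$ is bounded.

For the second statement, take $\delta=w\lambda^{-1/r}/\sup|v|$. Suppose $\theta\le\varepsilon$ for all time. Then $|u|\le\kappa\varepsilon$, and $y$ and the bracket in (10) are bounded. The right side of (10) equals $\delta^r[f_r(0)+O(\varepsilon+\delta)]$. For small fixed $\varepsilon$ and all large $\lambda$, its integral is unbounded, a contradiction. ∎

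**Theorem 2 (Lower Bound).** *Under A1–A3, for every $w>0$,*

$$\liminf_{\lambda\to\infty}E_F\big(\lambda,w\lambda^{\alpha(T)}\big)>0.$$

*For $F=R_e^\top$, this holds with exponent $1/2$ for every $T$.*

*Proof.* **Exponent 1.** Take a constant $\omega_d$ of length $W=w\lambda$. Since $T$ is strictly proper, $|\omega(t)|\le C\lambda tW$. The triangle inequality for rotation angles gives $\theta(t)\ge Wt-C\lambda Wt^2$ while $Wt\le\pi$. At $t=t_0/\lambda$, with $t_0$ small and fixed, this is at least $wt_0/2$.

**Exponent 1/2.** Since $v$ has zero mean, $f_1\equiv0$. For the rest of the proof, write $\omega,\mu,m$ for $\omega/(\lambda\delta)$, $\mu/\delta$, $m/\delta^2$. These are functions of $y$, with $\mu=-HA^{-1}y$. For $u=0$, equation (5) becomes

$$\rho'=\delta\big[(I+\tfrac14\rho\rho^\top)(Gv-\mu')+\tfrac12\rho\times\omega\big]. \tag{11}$$

Let $G_1$ and $G_2$ be the linear and quadratic parts of $G$ at zero. At $\zeta=0$ we may take the steady-state signals $\omega_0=Tv$ and $\mu_0=\frac{1-T}{s}v$, with $\rho_1=-\mu_0$. Since $\mu_1$ is bounded,

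$$f_2(0)=-\langle G_1(\mu_0)v\rangle-\tfrac12\langle\mu_0\times\omega_0\rangle.$$

For $v=p\cos\nu\tau+q\sin\nu\tau$ and $T=T(i\nu)$, this gives

$$\begin{aligned}2\nu f_2(0)={}&\operatorname{Im}T\,[G_1(p)p+G_1(q)q]\\&-(1-\operatorname{Re}T)[G_1(p)q-G_1(q)p]\\&+(|T|^2-\operatorname{Re}T)\,p\times q.\end{aligned}$$

Suppose this vanishes for all $p,q,\nu$. A stable nonconstant $T$ is not even, so $\operatorname{Im}T\not\equiv0$. Setting $q=0$ then shows that the bilinear map $G_1(p)q$ is antisymmetric. Letting $\nu\to\infty$ shows that it is symmetric. Hence $G_1=0$, and $T$ is circular.

Lemma 1 with $r=2$ therefore gives the bound at exponent $1/2$ whenever $T$ is not circular or $G_1\ne0$. This includes $F=R_e^\top$, for which $G_1(\rho)=-\frac12\rho^\times$.

**Exponent 2/3.** Let $T$ be circular with $N\ge1$. Since $E_F$ is nondecreasing in $W$, we may assume $G_1=0$. We construct a signal whose second-order drift vanishes at every attitude and whose third-order drift cannot be cancelled by any $G$.

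The function

$$z(\nu)=\frac{Z(i\nu)}{i\nu}=a_0+\sum_j\frac{a_j}{b_j^2-\nu^2}$$

increases from $-\infty$ to $a_0$ on $(b_N,\infty)$. Let $\nu_0$ be its zero there. Choose $\nu_1>\nu_0$ and $\nu_3,\nu_4\in(b_N,\nu_0)$ so that $\nu_0,\nu_1,\nu_3,\nu_4$ are rationally independent. Put $\nu_2=\nu_0+\nu_1$ and $z_j=z(\nu_j)$. Then $z_2>z_1>0>z_3,z_4$. With $e_1,e_2,e_3$ the standard basis, define

$$\omega_0=e_1\Big(\cos\nu_0\tau+\cos\nu_1\tau+\sqrt{-z_1/z_3}\cos\nu_3\tau\Big)+e_2\Big(\sin\nu_2\tau+\sqrt{-z_2/z_4}\cos\nu_4\tau\Big).$$

Obtain $\mu_0$ by multiplying the component at frequency $\nu_j$ by $z_j$, and set $v=\omega_0+\mu_0'$. Then $\omega_0=Tv$ and $\mu_0=\frac{1-T}{s}v$, as before.

Let $\psi$ be the zero-mean primitive of $\omega_0$. At an arbitrary $\zeta$ we may take

$$Hy_0=F(\zeta)\psi',\qquad\rho_1=X(\zeta)F(\zeta)\psi-X(-\zeta)(\psi+\mu_0).$$

Since $T(0)=1$, we also have $\langle Hy_1\rangle=\langle DF(\zeta)[\rho_1]v\rangle$. By (9), $f_2(\zeta)$ is thus a linear function of the matrices

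$$\langle\psi\psi'^\top\rangle,\qquad\langle\mu_0\mu_0'^\top\rangle,\qquad\langle\mu_0\omega_0^\top\rangle,\qquad\langle\psi\mu_0'^\top\rangle=-\langle\omega_0\mu_0^\top\rangle.$$

The first two vanish because each frequency occurs along a single axis. The last two vanish by the choice of amplitudes. Hence $f_2\equiv0$.

To compute $f_3(0)$, put $\sigma=\rho+\delta\mu+\frac12\delta^2m$. Equations (6) and (11) give

$$\sigma'=\delta\big[(I+\tfrac14\rho\rho^\top)Gv-\tfrac14\rho\rho^\top\mu'+\tfrac12\sigma\times\omega-\tfrac14\delta^2m\times\omega\big].$$

Start with $\sigma(0)=0$ and $y(0)=y_*(0,0)$. Then $\sigma_1=\sigma_2=0$, and $\sigma_3-\rho_3$ is bounded by Lemma 1. Consequently

$$f_3(0)=\langle G_2(\mu_0)v\rangle-\tfrac14\langle\mu_0\mu_0^\top\mu_0'\rangle-\tfrac14\langle m_0\times\omega_0\rangle. \tag{12}$$

Only three-frequency resonances contribute to these averages, and the only such resonance is $\nu_0+\nu_1=\nu_2$. Since $\mu_0$ has no component at $\nu_0$, the middle average vanishes. In the first average, $\nu_0$ must come from $v$. The resulting term is a multiple of the odd function $\cos\nu_0\tau\cos\nu_1\tau\sin\nu_2\tau$, so this average vanishes for every $G_2$.

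For the last average, the relevant part of $m_0'=\mu_0\times\omega_0$ is

$$e_3\sin\nu_2\tau\,[(z_1-z_2)\cos\nu_1\tau-z_2\cos\nu_0\tau].$$

The components of $m_0$ at frequencies present in $\omega_0$ are therefore

$$e_3\Big[\frac{z_2-z_1}{2\nu_0}\cos\nu_0\tau+\frac{z_2}{2\nu_1}\cos\nu_1\tau\Big].$$

Substitution in (12) yields

$$f_3(0)=-\frac{\nu_2z_2-\nu_1z_1}{16\,\nu_0\nu_1}\,e_2\ne0.$$

Lemma 1 with $r=3$ completes the proof. ∎

**Remark 2.** A circular $T$ has relative degree one, so $\alpha(T)=1/2$ whenever the relative degree is at least two. Passing $F\omega_d$ through a stable, proper, scalar rational filter $T_f(s/\lambda)$ with $T_f(0)=1$ does not remove this barrier. The proof uses $u$ only through its bound, and so applies with $TT_f$ in place of $T$.

### C. Feed-Forward Laws Attaining the Bound

**Theorem 3 (Attainment).** *Let $1\le W\le\lambda$, and let $F$ agree near the identity with one of the laws below. Then $E_F(\lambda,W)\le C\sqrt\varepsilon$ in each of the following cases.*

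1. *$T$ is arbitrary, $F=R_e^\top$, and $\varepsilon=W^2/\lambda$.*
2. *$T$ is circular, $F=I-\frac12\rho^\times$, and $\varepsilon=W/\lambda+W^3/\lambda^2$.*
3. *$T$ is a first-order lag, $F=Y(-\xi)$, and $\varepsilon=W/\lambda$.*

*In particular, for each $T$ one of these laws gives $E_F\to0$ whenever $W=o(\lambda^{\alpha(T)})$.*

*Proof.* It suffices to find a function $S$, initially zero, such that for $\theta$ below a small fixed $\theta_0$,

$$|S-\tfrac12\theta^2|\le C(\theta^4+\varepsilon),\qquad\dot S\le e_R^\top u+C(\theta^3|u|+\varepsilon). \tag{13}$$

Indeed, $|u|\le C(\theta+|x_R|)$. After reducing $\theta_0$, A2 shows that $\mathcal V=S+x_R^\top Px_R$ satisfies $\dot{\mathcal V}\le-c\mathcal V+C\varepsilon$. Hence $\theta^2\le C\varepsilon$ for as long as $\theta\le\theta_0$. For small $\varepsilon$, the error never reaches $\theta_0$. For other $\varepsilon$, the claim follows from $E_F\le\pi$.

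In each case below, (13) follows from (4) and the fact that $\rho$ and $\xi$ equal $e_R+O(\theta^3)$.

In the first case, $\dot\Psi=e_R^\top(u-\dot\mu)$. Take $S=\Psi+e_R^\top\mu$. Then $\dot S=e_R^\top u+\dot e_R^\top\mu$, and the last term is $O(W^2/\lambda)$.

In the second case, take

$$S=2\log(1+\tfrac14|\rho|^2)+\rho^\top\mu+\tfrac12|\mu|^2+\tfrac18(\rho^\top\mu)^2+\tfrac12\rho^\top m.$$

By (5) with $G=0$, the first term has derivative $\rho^\top(u-\dot\mu)$. Substituting (5) in $\mu^\top\dot\rho$ and using (6) gives

$$\dot S=\rho^\top u+\mu^\top(I+\tfrac14\rho\rho^\top)u+\tfrac14(\rho^\top\mu)(\dot\rho^\top\mu)+\tfrac12\dot\rho^\top m.$$

The second term is $O(W/\lambda)$, and the last two are $O(W^3/\lambda^2)$.

In the third case, $\mu=a_0\omega/\lambda$. Put $\sigma=\xi+\mu$. The reference cancels from $\dot\sigma$, and $(Y(\xi)-I)\xi=0$, so

$$\dot\sigma=u+(Y(\xi)-I)\omega=u+\frac{\lambda}{a_0}(Y(\xi)-I)\sigma. \tag{14}$$

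The symmetric part of $Y(\xi)-I$ is negative semidefinite. Thus $S=\frac12|\sigma|^2$ satisfies $\dot S\le\sigma^\top u\le\xi^\top u+CW/\lambda$. ∎

**Remark 3.** All three laws satisfy $e_R^\top F=e_R^\top$, the compatibility condition of [2]. Blending them smoothly with $R_e^\top$ away from the identity preserves this condition. With an ideal rate loop they all give $\dot\Psi=e_R^\top u$, so the outer-loop Lyapunov calculation of [1] cannot distinguish them. To first order, the two improved laws rotate $\omega_d$ through half the attitude error.

## IV. Proportional Attitude and Rate Loops: An Example

Let $T=1/(s+1)$ and $u=-ke_R$, so that $\lambda$ and $k$ are the two proportional gains. Here $\chi=1/4$. By Theorem 1, the law $R_e^\top\omega_d$ has the asymptotic threshold

$$W\sim2\sqrt{k\lambda}.$$

For this design, the two feed-forward laws can also be examined at finite bandwidth.

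**Proposition 1.** *Fix any $k,\lambda>0$.*

1. *With $F=R_e^\top$ and no bound on the reference rate, references confined to an arbitrarily small neighborhood of $I$ can drive $\theta$ to $\pi$.*
2. *With $F=Y(-\xi)$ on $\theta\le\pi/2$, we have $E_F(\lambda,W)\le(2.23\,W+2k)/\lambda$ whenever the right side is less than $\pi/2$.*

*Proof.* For the first statement, the inertial angular velocity $\varpi=R\omega$ obeys

$$\dot\varpi=\lambda(R_d\omega_d-kRe_R-\varpi).$$

Use the reference (8) with $\Omega=2k/(1-\cos\beta)$. Then $R_d\omega_d=\Omega M^\top(n-QMn)$, which is $2kM^\top n$ plus a term whose primitive is $O(\beta)$. By Gronwall's inequality, as $\beta\to0$ the motion converges on finite intervals to a rotation about $n$ whose angle satisfies

$$\ddot\vartheta/\lambda+\dot\vartheta+k\sin\vartheta=2k.$$

Thus $\dot\vartheta\ge k(1-e^{-\lambda t})$, and the error passes through $\pi$ for all small $\beta$.

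For the second statement, $\|Y(-\xi)\|=(\theta/2)/\sin(\theta/2)<1.115$ on $\theta\le\pi/2$. Hence $|\mu|=|\omega|/\lambda\le L$, where $L=(1.115\,W+k)/\lambda$. By (14),

$$\frac{d}{dt}\tfrac12|\sigma|^2\le-k\frac{\sin\theta}{\theta}\,\sigma^\top(\sigma-\mu),$$

which is nonpositive when $|\sigma|\ge L$. Therefore $|\sigma|\le L$ and $\theta\le2L<\pi/2$ for all time. ∎

The improvement depends on the rate loop being first order. Adding a second lag to obtain $T=1/(s+1)^2$ gives $\chi\approx0.71$ and $\alpha(T)=1/2$, so no law satisfying A3 improves on the exponent of $R_e^\top\omega_d$. The intermediate exponent $2/3$ occurs for $T=(s^2+1)/(s^3+s^2+2s+1)$, for which $Z=s+s/(s^2+1)$.

## V. Conclusion

For a geometric NDI cascade with a fixed outer compensator and identical rate channels, smooth static feed-forward tracks rates of order less than $\lambda^{\alpha(T)}$ with vanishing worst-case error, and cannot do so at that order. The exponent is $1$, $2/3$ or $1/2$ and can be read from the rate-loop transfer function. The usual term $R_e^\top\omega_d$ always has exponent $1/2$, which is optimal exactly when $2T-1$ is not all-pass.

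The exponents describe large bandwidth ratios and do not predict the error at the ratios of three to five recommended in [1]. The lower bound does not cover feed-forward that uses $\dot\omega_d$, depends nonlinearly on $\omega_d$, is nonsmooth, is retuned with $\lambda$, or has nonlinear dynamics of its own.

## References

[1] H. Z. I. Khan, F. Aslam, M. F. Haydar, and J. Riaz, "Rigid-body attitude control on SO(3) using nonlinear dynamic inversion," arXiv:2409.03028, 2024.

[2] F. Bullo and R. M. Murray, "Tracking for fully actuated mechanical systems: A geometric framework," *Automatica*, vol. 35, 1999.

[3] T. Lee, "Geometric tracking control of the attitude dynamics of a rigid body on SO(3)," arXiv:1010.1725, 2010.

[4] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[5] F. Aslam and M. F. Haydar, "$H_\infty$ inverse optimal attitude tracking on the special orthogonal group SO(3)," arXiv:2107.07960, 2021.

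[6] L. E. Goodman and A. R. Robinson, "Effect of finite rotations on gyroscopic sensing devices," *J. Appl. Mech.*, vol. 25, 1958.

[7] J. E. Bortz, "A new mathematical formulation for strapdown inertial navigation," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 7, 1971.

[8] J. G. Mark and D. A. Tazartes, "Tuning of coning algorithms to gyro data frequency response characteristics," *J. Guid. Control Dyn.*, vol. 24, 2001.

[9] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, 1987.

[10] N. E. Leonard and P. S. Krishnaprasad, "Motion control of drift-free, left-invariant systems on Lie groups," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[11] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[12] M. D. Shuster, "A survey of attitude representations," *J. Astronaut. Sci.*, vol. 41, 1993.

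[13] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.
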